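\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PT}{\mathcal{P}_{\mathbb{T}}}
\newcommand{\PTp}{\mathcal{P}_{\mathbb{T}^{\perp}}}
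\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\fro}{\mathrm{F}}\newcommand{\TNN}{\mathrm{TNN}}\newcommand{\tube}{\mathrm{tube}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\re}{\operatorname{Re}}
\newcommand{\drift}{\mathfrak{L}}

\title{The Sharp Sampling Threshold for Low-tubal-rank Tensor Completion under Cross-Concentrated Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor Cross-Concentrated Sampling (t-CCS) observes random entries of a tensor inside randomly chosen horizontal and lateral slices. Su, You, Cai and Huang proved that $\mathcal{O}(\mu_0 r\kappa^2 nn_3\log^2(nn_3))$ such entries determine a $\mu_0$-incoherent $n\times n\times n_3$ tensor of tubal-rank $r$ and condition number $\kappa$, and they asked for a better bound. We show that $(2+\eps)\mu_0 rnn_3\log(nn_3r)$ entries suffice in large dimensions. This removes the condition number and one logarithm. We also prove that no estimator can improve the leading constant when at most half of the slices are selected and these are sparsely sampled. The guarantee covers all aspect ratios, asks for an order-optimal number of slices, and extends up to t-CUR sampling. It is attained by one convex program on the intersection of the slices, followed by linear solves. The main new tool is a dual certificate obtained by averaging Kaczmarz iterations over complex step sizes.
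\end{abstract}

\section{Introduction}
Videos, medical scans and seismic volumes are naturally stored as third-order tensors, and often only some of their entries can be measured. Tensor Completion (TC) asks for the remaining entries under a low-rank assumption. We work with the tubal-rank, which comes from the t-product and the t-SVD of Kilmer and Martin \cite{KM}.

How many entries are needed depends on where they are taken. Bernoulli sampling spreads them over the whole tensor, whereas t-CUR sampling reads a few horizontal and lateral slices in full. Su, You, Cai and Huang \cite{SYCH} introduced an intermediate model, Tensor Cross-Concentrated Sampling (t-CCS). Given $\cT\in\mathbb{K}^{n_1\times n_2\times n_3}$, one draws index sets $I\subseteq[n_1]$ and $J\subseteq[n_2]$ and observes the entries of $\cR=[\cT]_{I,:,:}$ and $\cC=[\cT]_{:,J,:}$ with probabilities $p_{\cR}$ and $p_{\cC}$. Their main theorem \cite[Theorem 2]{SYCH} recovers a $\mu_0$-incoherent tensor of tubal-rank $r$ and condition number $\kappa$ with high probability when, for some $\beta>1$,
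\begin{equation}\label{eq:old}
\begin{aligned}
|I|&\ge 3200\beta\mu_0r\kappa^2\log^2((n_1+n_2)n_3),\\
p_{\cR}|I|&\ge1600\,(1+|I|/n_2)\,\mu_0r\kappa^2\log^2((n_1+n_2)n_3),
\end{aligned}
\end{equation}
and the symmetric conditions hold for $J$ and $p_{\cC}$. They point out that this costs more samples than their bounds for either Bernoulli or t-CUR sampling, and they leave an improvement to future work. In this paper we determine the threshold.

\subsection{Main contributions}
Write $\lambda_{\cR}=-\log(1-p_{\cR})\ge p_{\cR}$, and define $\lambda_{\cC}$ in the same way.
\begin{enumerate}
\item[(i)] We replace \eqref{eq:old} by
\[
|I|\ge C_\eps\mu_0r\log(2rn_3/\delta),\qquad \lambda_{\cR}|I|\ge(1+\eps)\mu_0r\log(C_\eps n_2n_3r/\delta),
\]
where $\delta$ is the failure probability (Theorem~\ref{thm:main}). In the second condition, $\mu_0$ can be lowered to an average over frequencies.
\item[(ii)] We prove matching lower bounds for all estimators (Theorem~\ref{thm:lower}). The first condition has the right order, and the second has the right leading constant. When few slices are selected, we locate the threshold for $\lambda_{\cR}|I|/(\mu_0r)$ up to an additive constant (Corollary~\ref{cor:window}).
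\item[(iii)] The guarantee is attained by a solver whose only optimization step has size $|I|\times|J|\times n_3$ (Section~\ref{sec:solver}). Its analysis rests on a new construction of dual certificates.
\end{enumerate}

\subsection{Related work}
\subsubsection{Tensor completion in the tubal-rank setting}
Zhang and Aeron \cite{ZA} and Lu et al.\ \cite{Lu} analyzed tensor nuclear norm (TNN) minimization under Bernoulli sampling with the golfing scheme of Gross \cite{Gross}. The explicit version in \cite[Theorem 4]{SYCH} has a squared logarithm. For $n\times n$ matrices, Cand\`es and Tao \cite{CT} proved a lower bound of order $\mu_0rn\log n$. The upper bounds of Chen \cite{Chen} and of Ding and Chen \cite{DC} exceed it by logarithmic factors, and Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently matched it up to a constant. That constant is $2^{38}$ in \cite{Hariri} and is unspecified in the theorem of \cite{Yan}. These matrix theorems cannot be applied frequency by frequency to a tensor, since each observed entry mixes all Fourier slices. Yan et al.\ also reuse one sample by averaging golfing-type products, in their case over random partitions into batches. We average over step sizes, which lets us keep the leading constant.

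\subsubsection{t-CUR decompositions and cross-concentrated sampling}
Exact t-CUR decompositions are characterized in \cite{CWX}. Cross-concentrated sampling was introduced for matrices in \cite{CHLN}, and a t-CCS algorithm that tolerates outliers was proposed in \cite{CHQW}. To our knowledge, \eqref{eq:old} is the best previous sampling guarantee for t-CCS. Its factor $\kappa^2$ comes from an incoherence estimate for subtensors modeled on \cite{CHHN}. Removing that factor is the elementary part of our work. Filling in a column by regression on a known column space, as our solver does for slices, is a familiar step in matrix completion; see \cite{KS} and the related method in \cite{XJZ}.

\section{Notation and preliminaries}
Let $\mathbb{K}$ be $\mathbb{R}$ or $\mathbb{C}$, let $[n]=\{1,\dots,n\}$, and let $A^\top$ and $A^\dagger$ be the conjugate transpose and the Moore--Penrose inverse of $A$. Logarithms are natural. The Fourier slices of a tensor $\cX$ are
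\[
\widehat X_k=\sum_{l\in[n_3]}\exp\big(-2\pi\mathrm{i}(k-1)(l-1)/n_3\big)[\cX]_{:,:,l},\qquad k\in[n_3].
\]
The t-product $\cX*\cY$ has Fourier slices $\widehat X_k\widehat Y_k$, and $\cX^\dagger$ has Fourier slices $\widehat X_k^\dagger$. For a position $f=(i,j,l)$, we write $\cX(f)$ for the entry and $\cE_f$ for the standard basis tensor. The operator $\PO$ sets the entries outside $\Omega$ to zero. The inner product is
\[
\langle\cX,\cY\rangle=\sum_f\overline{\cX(f)}\,\cY(f)=\frac1{n_3}\sum_k\tr(\widehat X_k^\top\widehat Y_k),
\]
and $\|\cdot\|_\fro$ is the associated norm.

\begin{definition}[Ranks and norms]
The multi-rank of $\cX$ is the vector of the ranks of the $\widehat X_k$, and the tubal-rank is its largest entry. We set
\[
\|\cX\|=\max_k\|\widehat X_k\|,\qquad \|\cX\|_\TNN=\frac1{n_3}\sum_k\|\widehat X_k\|_*,\qquad \kappa=\|\cX\|\,\|\cX^\dagger\|.
\]
Further, $\|\cX\|_\infty$ is the largest modulus of an entry, $\|\cX\|_\tube$ is the largest Euclidean norm of a tube $[\cX]_{i,j,:}$, and $\|\cX\|_{\infty,2}$ is the largest Frobenius norm of a horizontal or lateral slice.
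\end{definition}
We will use $\|\cX\|^2\le n_3\|\cX\|_\fro^2$ and $|\langle\cX,\cY\rangle|\le\|\cX\|\|\cY\|_\TNN$.

\begin{definition}[Leverage and incoherence]
For a nonzero tensor $\cZ$, let $P_k$ and $Q_k$ be the orthogonal projectors onto the ranges of $\widehat Z_k$ and $\widehat Z_k^\top$. Set
\[
\nu_1(\cZ)=\max_i\frac1{n_3}\sum_k[P_k]_{ii},\qquad \nu_2(\cZ)=\max_j\frac1{n_3}\sum_k[Q_k]_{jj},
\]
and let $h(\cZ)$ be the largest diagonal entry of any $P_k$ or $Q_k$. A tensor $\cT\in\mathbb{K}^{n_1\times n_2\times n_3}$ of tubal-rank $r\geq 1$ is \emph{$\mu_0$-incoherent} if its projectors satisfy $[P_k]_{ii}\le\mu_0r/n_1$ and $[Q_k]_{jj}\le\mu_0r/n_2$ for all $i,j,k$. Its \emph{mean incoherence} is
\[
\bar\mu=\max\{n_1\nu_1(\cT),\,n_2\nu_2(\cT)\}/r\le\mu_0 .
\]
\end{definition}
The incoherence condition of \cite{SYCH} implies this one, and the two agree when all Fourier slices have rank $r$.

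\section{The sampling model}
In the t-CCS model, $I\subseteq[n_1]$ and $J\subseteq[n_2]$ are independent uniformly random subsets of prescribed sizes. Put
\[
\cR=[\cT]_{I,:,:},\qquad \cC=[\cT]_{:,J,:},\qquad \cU=[\cT]_{I,J,:}.
\]
Given $I$ and $J$, each position of $\cR$ enters $\Omega_{\cR}$ with probability $p_{\cR}$ and each position of $\cC$ enters $\Omega_{\cC}$ with probability $p_{\cC}$, all independently. We see these four sets and the entries of $\cT$ on $\Omega_{\cR}\cup\Omega_{\cC}$. The rates $\lambda_{\cR}$ and $\lambda_{\cC}$ are allowed to be infinite.

\subsection{Theoretical results}
Our main result concerns Algorithm~\ref{alg} of Section~\ref{sec:solver}.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is a constant $C_\eps$ with the following property. Let $\cT\in\mathbb{K}^{n_1\times n_2\times n_3}$ be $\mu_0$-incoherent, with tubal-rank $r$ and mean incoherence $\bar\mu\le\mu_0$, and let $\delta\in(0,1)$. Suppose that
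\begin{equation}\label{eq:slices}
\min\{|I|,|J|\}\ge C_\eps\mu_0r\log(2rn_3/\delta)
\end{equation}
and
\begin{equation}\label{eq:rates}
\lambda_{\cR}|I|\ge(1+\eps)\bar\mu r\log\frac{C_\eps n_2n_3r}{\delta},\qquad
\lambda_{\cC}|J|\ge(1+\eps)\bar\mu r\log\frac{C_\eps n_1n_3r}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$, the tensors computed in Algorithm~\ref{alg} are uniquely determined by the observations, and the output is $\cT$.
\end{theorem}

\begin{remark}
(i) With equality in \eqref{eq:rates}, the expected number of observed entries is at most
\[
(1+\eps)\bar\mu rn_3\Big(n_2\log\frac{C_\eps n_2n_3r}{\delta}+n_1\log\frac{C_\eps n_1n_3r}{\delta}\Big).
\]
This does not depend on $|I|$ and $|J|$, which is consistent with the phase transitions observed in \cite{SYCH}.

(ii) For $p_{\cR}=p_{\cC}=1$ only \eqref{eq:slices} remains, and we recover the order of the t-CUR guarantee \cite[Theorem 3]{SYCH}.

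(iii) If the indices are drawn with replacement, as in \cite[Theorem 2]{SYCH}, then the set of distinct indices is uniform given its size. The theorem then applies with $|I|$ and $|J|$ counting distinct indices.

(iv) The constant $C_\eps$ produced by our proof is very large, and we have not optimized it. The gain over the explicit constants in \eqref{eq:old} therefore concerns large dimensions or large $\kappa$.
\end{remark}

The next theorem shows that both conditions are needed. A symmetric statement holds for $J$ and $\lambda_{\cC}$.

\begin{theorem}\label{thm:lower}
Let $\mu_0>1$ and $r\le n_2$, let $n_1/(\mu_0r)$ be an integer, and let $|J|<n_2$. Fix any estimator, possibly randomized. Let $s$ be the infimum of its probability of exact recovery over all real $\mu_0$-incoherent tensors of tubal-rank $r$ with $\kappa\le2$.
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1]$,
\[
s\le\exp\Big(-(n_2-|J|)\,n_3r\,e^{-(1+\eta)\lambda_{\cR}|I|/(\mu_0r)}\Big)+\exp\Big(-\frac{\eta^2|I|}{3\mu_0}\Big).
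\]
\item[(ii)] If $\mu_0\ge2$ and $|I|\le\min\{\frac14n_1,\frac18\mu_0r\log(rn_3)\}$, then $s\le\exp(-\frac12\sqrt{rn_3})$, even when $p_{\cR}=p_{\cC}=1$.
\end{enumerate}
\end{theorem}

In particular, if $|J|\le n_2/2$ and $\lambda_{\cR}|I|\le(1-\eps)\mu_0r\log(n_2n_3r)$, then (i) with $\eta=\eps$ gives
\[
s\le\exp\big(-\tfrac12(n_2n_3r)^{\eps^2}\big)+\exp\big(-\eps^2|I|/(3\mu_0)\big).
\]
This tends to zero as $n_2n_3r$ and $|I|/\mu_0$ grow. So $1+\eps$ cannot be replaced by $1-\eps$ in \eqref{eq:rates}. When few slices are selected, we can say more.

\begin{corollary}\label{cor:window}
Let $n_1=n_2=n$, $|I|=|J|=m$ and $N=nn_3r\to\infty$. Fix $a\in(0,1)$ and $c\in\mathbb{R}$. Suppose that $m/(\mu_0r\log^3N)\to\infty$, that $m\le nN^{-a}$, and that
\[
\lambda_{\cR}=\lambda_{\cC}=\mu_0r(\log N+c)/m .
\]
Then Algorithm~\ref{alg} recovers each $\mu_0$-incoherent tensor of tubal-rank $r$ with probability at least $\exp(-2e^{-c})-o(1)$. Under the hypotheses of Theorem~\ref{thm:lower}, every estimator has $s\le\exp(-e^{-c})+o(1)$.
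\end{corollary}

Two supporting theorems lead to Theorem~\ref{thm:main}. The first says that the intersection $\cU$ inherits the incoherence of $\cT$ almost without loss.

\begin{theorem}\label{thm:sub}
Let $\cT$ be as in Theorem~\ref{thm:main}, let $\eta\in(0,1)$, and put $m=\min\{|I|,|J|\}$. With probability at least $1-2rn_3\exp(-\eta^2m/(2\mu_0r))$, the tensor $\cU$ has the multi-rank of $\cT$,
\[
\cT=\cC*\cU^\dagger*\cR,\qquad \cR=\cU*\cU^\dagger*\cR,\qquad \cC=\cC*\cU^\dagger*\cU,
\]
and
\[
\nu_1(\cU)\le\frac{\bar\mu r}{(1-\eta)|I|},\qquad \nu_2(\cU)\le\frac{\bar\mu r}{(1-\eta)|J|},\qquad h(\cU)\le\frac{\mu_0r}{(1-\eta)m}.
\]
\end{theorem}

The second is a guarantee for Bernoulli sampling. Most of the work lies in its proof.

\begin{theorem}\label{thm:bern}
For every $\eps\in(0,1/2]$ there is a constant $C'_\eps$ with the following property. Let $\cZ\in\mathbb{K}^{m_1\times m_2\times n_3}$ have tubal-rank $r\geq 1$ and satisfy $h(\cZ)\le1/C'_\eps$. Let $\delta\in(0,1)$, and let $\Omega$ be a Bernoulli sample with probability $p$, where
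\begin{equation}\label{eq:bern}
-\log(1-p)\ge(1+2\eps)\big(\nu_1(\cZ)+\nu_2(\cZ)\big)\log\frac{C'_\eps(m_1+m_2)n_3r}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$, $\cZ$ is the unique minimizer of $\|\cX\|_\TNN$ subject to $\PO\cX=\PO\cZ$.
\end{theorem}

\section{A solver for t-CCS}\label{sec:solver}
\subsection{Completing and extending the intersection}
The two-step algorithm used for the proof in \cite{SYCH} completes $\cR$ and $\cC$ separately. We complete only $\cU$, where the two samples overlap. There the rates $\lambda_{\cR}$ and $\lambda_{\cC}$ add up, and their sum pays for the sum $\nu_1+\nu_2$ in \eqref{eq:bern}.

\begin{algo}\label{alg}
The input consists of $I$, $J$ and the observed entries.
\begin{enumerate}
\item Let $\widetilde\cU$ minimize the TNN among the tensors that match the observed entries in $I\times J\times[n_3]$.
\item For each $j\notin J$, find the lateral slice of the form $\widetilde\cU*\cX$ that matches the observed entries of $[\cT]_{I,j,:}$. These slices and those of $\widetilde\cU$ form $\widetilde\cR$.
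\item For each $i\notin I$, find the horizontal slice of the form $\cX*\widetilde\cU$ that matches the observed entries of $[\cT]_{i,J,:}$. These slices and those of $\widetilde\cU$ form $\widetilde\cC$.
\item Output $\widetilde\cC*\widetilde\cU^\dagger*\widetilde\cR$.
\end{enumerate}
\end{algo}

\subsection{Computational complexity}
Step 1 is a semidefinite-representable convex program in $|I||J|n_3$ unknowns. As usual, exact recovery refers to its exact minimizer. When it returns $\cU$, Steps 2 and 3 reduce to fewer than $n_1+n_2$ independent linear systems, each with at most $rn_3$ unknowns. The algorithm does not need to know $r$, $\mu_0$ or $\kappa$.

\section{Conclusion}
We have found the worst-case threshold for the sampling rates in the t-CCS model, including its leading constant, and the order of the number of slices required. Three questions remain open here. We do not determine the best constant in \eqref{eq:slices}. Our lower bounds use unselected slices, so we claim no sharp constant when nearly all slices are selected. Finally, we do not know whether the faster non-convex ITCURTC algorithm of \cite{SYCH} reaches the threshold.

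\appendix
\section{Proof of Theorem~\ref{thm:sub}}
We use the matrix Chernoff bound without replacement \cite[Theorem 2.2]{TroppSRHT}. Let $Y$ be the sum of a uniformly random subfamily, of fixed size, of a finite family of positive semidefinite $s\times s$ matrices of norm at most $b$. If $\mu=\lambda_{\min}(\E Y)$, then
\[
\Prob\big(\lambda_{\min}(Y)\le(1-\eta)\mu\big)\le s\exp(-\eta^2\mu/(2b)).
\]

Let $\widehat T_k=W_k\Sigma_kV_k^\top$ be compact SVDs, ignoring zero slices. Write $W_{k,I}$ and $V_{k,J}$ for the row submatrices indexed by $I$ and $J$. Apply the bound to the outer products of the rows of each $W_k$ and each $V_k$. With the stated probability,
\[
W_{k,I}^\top W_{k,I}\succeq(1-\eta)\frac{|I|}{n_1}\mathrm{Id},\qquad V_{k,J}^\top V_{k,J}\succeq(1-\eta)\frac{|J|}{n_2}\mathrm{Id}\qquad\text{for all }k.
\]
Both submatrices then have full column rank. Hence $\widehat U_k=W_{k,I}\Sigma_kV_{k,J}^\top$ has the rank of $\widehat T_k$, and $\widehat U_k^\dagger=(V_{k,J}^\top)^\dagger\Sigma_k^{-1}W_{k,I}^\dagger$. The three identities follow by multiplication.

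The range of $\widehat U_k$ is the range of $W_{k,I}$, whatever $\Sigma_k$ is. Its projector is $W_{k,I}(W_{k,I}^\top W_{k,I})^{-1}W_{k,I}^\top$, whose diagonal entry at $i\in I$ is at most
\[
\frac{n_1}{(1-\eta)|I|}\,[W_kW_k^\top]_{ii}.
\]
The same holds on the right. Averaging over $k$ bounds $\nu_1(\cU)$ and $\nu_2(\cU)$, and maximizing over $k$ bounds $h(\cU)$. \qed

\section{Proof of Theorem~\ref{thm:bern}}
\subsection{Notation}
We work over $\mathbb{C}$, since uniqueness among complex tensors implies uniqueness among real ones. Put
\[
\nu=\nu_1(\cZ)+\nu_2(\cZ),\quad h=h(\cZ),\quad d=(m_1+m_2)n_3r,\quad L=\log\frac{C'_\eps d}{\delta},\quad \tau=(1+\eps)L.
\]
By the choice of $C'_\eps$, we may take $h$ as small and $L$ as large as we wish in terms of $\eps$. Note that $\nu\le2$, $\tau\le2L$, $d\le e^L$ and $4m_1m_2n_3\le e^{2L}$.

Let $\widehat Z_k=W_k\Sigma_kV_k^\top$ be compact SVDs, and let $\cG$ have Fourier slices $W_kV_k^\top$. The tangent space $\mathbb{T}$ is the range of the orthogonal projector $\PT$ that acts by
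\[
\widehat X_k\mapsto P_k\widehat X_k+\widehat X_kQ_k-P_k\widehat X_kQ_k .
\]
Then $\cG\in\mathbb{T}$, $\dim\mathbb{T}\le d$, $\|\PTp\cX\|\le\|\cX\|$ and $\|\PT\cX\|\le2\|\cX\|$. Set $\cA_f=\PT\cE_f$. For $\cV\in\mathbb{T}$ we have $\cV(f)=\langle\cA_f,\cV\rangle$ and $\sum_f\cV(f)\cA_f=\cV$.

\subsection{Architecture of the proof}
We use the standard duality criterion of Cand\`es and Recht \cite{CR}; see \cite{ZA,Lu} for tensor versions.

\begin{proposition}\label{prop:dual}
Suppose that $\PO$ is injective on $\mathbb{T}$, and that some $\cY$ supported on $\Omega$ satisfies $\PT\cY=\cG$ and $\|\PTp\cY\|<1$. Then $\cZ$ is the unique minimizer.
\end{proposition}
\begin{proof}
Let $\cH\ne0$ and $\PO\cH=0$. Then $\PTp\cH\ne0$ by injectivity, and $\langle\cY,\cH\rangle=0$. The subgradient inequality for the nuclear norm, applied in each Fourier slice, gives
\[
\|\cZ+\cH\|_\TNN-\|\cZ\|_\TNN\ge\re\langle\cG,\cH\rangle+\|\PTp\cH\|_\TNN\ge(1-\|\PTp\cY\|)\|\PTp\cH\|_\TNN>0.\qedhere
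\]
\end{proof}

Attach to each position $f$ two Poisson clocks of rate $\nu$, with all clocks independent. Run the first for time $\eps L$ and the second for time $\tau$. By \eqref{eq:bern}, we can couple $\Omega$ with the clocks so that it contains every position at which a clock rings.

The first clock at $f$ rings $N'_f$ times, with mean $q=\eps\nu L$. We use these clocks for one golfing step:
\[
\cY_1=\frac1q\sum_fN'_f\,\cG(f)\cE_f,\qquad \Xi=\cY_1-\cG,\qquad \cD_0=\cG-\PT\cY_1=-\PT\Xi .
\]

The second clocks, with counting processes $N_f(t)$, drive a relaxed form of the randomized Kaczmarz method \cite{SV}. Fix a complex number $z$ with $|z|\le1$, and let $\gamma=1-z$ be the step size. Start from $(\cV,\cY)=(\cV_0,0)$ with $\cV_0\in\mathbb{T}$. When the clock at $f$ rings, update
\begin{equation}\label{eq:update}
(\cV,\cY)\ \longmapsto\ \Big(\cV-\frac\gamma\nu\cV(f)\cA_f,\ \ \cY+\frac\gamma\nu\cV(f)\cE_f\Big).
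\end{equation}
Denote the state at time $t$ by $(\Pi_t(z)\cV_0,\Lambda_t(z)\cV_0)$. The linear maps $\Pi_t(z)$ and $\Lambda_t(z)$ are polynomials in $z$ and are independent of $\cD_0$. For $t\le\tau$, the tensor $\Lambda_t(z)\cV_0$ is supported on $\Omega$, and
\begin{equation}\label{eq:tele}
\PT\Lambda_t(z)=\mathrm{Id}-\Pi_t(z).
\end{equation}

Two choices of $z$ have complementary merits. At $z=0$ the residual decays at the rate we need, but the steps are too large for our spectral norm estimates. On the unit circle near $z=1$ the steps are small, but the residual need not decay. We average over the unit circle against a trigonometric polynomial of low degree that is concentrated near $z=1$. The average involves only the first Taylor coefficients of $\Pi_\tau(z)$, and these are small because of the decay near $z=0$. A similar use of averages of unitary maps appears in quantum algorithms \cite{CW}.

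\subsection{Supporting lemmas}
The first lemma collects the facts we need about $\mathbb{T}$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] There is a symmetric matrix $\Gamma$, with nonnegative entries and row sums at most $1$, such that $\|[\cA_f]_{i,:,:}\|_\fro^2\le\nu\Gamma_{ii'}$ whenever $f$ lies in horizontal slice $i'$. The analogous statement holds for lateral slices. In particular, $\|\cA_f\|_\fro^2\le\nu$.
\item[(b)] $\|\cG\|\le1$, $\|\cG\|_\infty\le\nu$ and $\|\cG\|_{\infty,2}\le\sqrt\nu$.
\item[(c)] Every $\cX\in\mathbb{T}$ satisfies $\|\cX\|_\tube\le\sqrt h\,\big(2\|\cX\|_{\infty,2}+\sqrt\nu\,\|\cX\|\big)$.
\end{enumerate}
\end{lemma}

The second lemma is stated for a general subspace, because we use it again in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:kacz}
Let $\mathbb{S}$ be a subspace of tensors such that the projections $\cA_f$ of the $\cE_f$ onto $\mathbb{S}$ satisfy $\|\cA_f\|_\fro^2\le\nu$. Define $\Pi_t(z)$ on $\mathbb{S}$ by \eqref{eq:update}, with $|z|\le1$. An update at $f$ decreases $\|\cV\|_\fro^2$ by at least $(1-|z|^2)|\cV(f)|^2/\nu$. Hence $\Pi_t(z)$ is a contraction in the Frobenius norm, and for fixed $\cV\in\mathbb{S}$,
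\[
\E\|\Pi_t(z)\cV\|_\fro^2\le e^{-(1-|z|^2)t}\|\cV\|_\fro^2 .
\]
Moreover, if $\Omega$ is a Bernoulli sample with probability $1-e^{-\lambda}$, then $\PO$ is injective on $\mathbb{S}$ with probability at least $1-e^{-\lambda/\nu}\dim\mathbb{S}$.
\end{lemma}

Part (a) of the third lemma is a case of the matrix Freedman inequality \cite{Oliveira,TroppF}, in continuous time. Part (b) makes the constant arbitrarily small, which is essential for the sharp threshold. It is in the spirit of the refinements in \cite{BvH,Tropp2}, which concern independent summands.

\begin{lemma}\label{lem:mart}
Let $N_f$ be independent Poisson processes of rate $\nu$ on a time interval of length at most $2L$. Let $w_t$ be a predictable tensor-valued process, and put
\[
\cX_t=\sum_f\cE_f\int_0^tw_s(f)\,(dN_f(s)-\nu\,ds).
\]
For $M>0$, let $\mathfrak{A}$ be the event that $\|w_t\|_\infty\le M/L$ and $\sqrt\nu\,\|w_t\|_{\infty,2}\le M/L$ for all $t$.
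\begin{enumerate}
\item[(a)] $\Prob(\mathfrak{A}\text{ and }\sup_t\|\cX_t\|>26M)\le e^{-10L}$.
\item[(b)] For each $\omega>0$ there are $h_0(\omega)>0$ and $L_0(\omega)$ with the following property. Let $\mathfrak{A}'$ be the event that $\mathfrak{A}$ holds and $\sqrt\nu\,\|w_t\|_\tube\le\sqrt{h_0}\,M/L$ for all $t$. If $L\ge L_0$, then $\Prob(\mathfrak{A}'\text{ and }\sup_t\|\cX_t\|>\omega M)\le e^{-10L}$.
\end{enumerate}
\end{lemma}

The last lemma controls a single run on the unit circle. Its bound grows only polynomially in $L|1-z|$, so it can be averaged.

\begin{lemma}\label{lem:run}
Let $\omega>0$, let $h\le h_0(\omega)$, and let $L$ be large in terms of $\omega$. Then $\Prob(\|\Xi\|>3\omega/\eps)\le e^{-10L}$. For each fixed $z$ with $|z|=1$, the variable $\zeta(z)=\|\PTp\Lambda_\tau(z)\cD_0\|$ satisfies
\[
\Prob\Big(\zeta(z)>\frac{4\cdot10^5\,\omega}{\eps}\,(1+L|1-z|)^4\Big)\le e^{-9L},\qquad \E\,\zeta(z)^2\le\frac{8d}{\eps}.
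\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:bern} from the lemmas}
By Lemma~\ref{lem:geom},
\begin{equation}\label{eq:D0}
\E\|\cD_0\|_\fro^2=\frac1q\sum_f|\cG(f)|^2\|\cA_f\|_\fro^2\le\frac{m_1\nu}{\eps L}.
\end{equation}

\paragraph{The kernel.}
Let $K=\lfloor\eps L/(12\log(4/\eps))\rfloor$, which is at least $1$ for large $L$. Let $F$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(K\alpha/2)/\sin(\alpha/2))^6$. This generalized Jackson kernel is a trigonometric polynomial of degree less than $3K$. The ratio of sines is at most $\min\{K,\pi/|\alpha|\}$ in modulus, and it is at least $2K/\pi$ for $|\alpha|\le\pi/K$. So $F(\alpha)\le CK(1+K|\alpha|)^{-6}$ with an absolute constant $C$. Since $L/K$ is bounded in terms of $\eps$,
\begin{equation}\label{eq:moment}
\int(1+L|\alpha|)^4F(\alpha)\,d\alpha\le A_\eps
\end{equation}
for some $A_\eps\ge1$ that depends only on $\eps$. Define
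\[
\cY_2=\int\Lambda_\tau(e^{\mathrm{i}\alpha})\cD_0\,F(\alpha)\,d\alpha,\qquad \overline\Pi=\int\Pi_\tau(e^{\mathrm{i}\alpha})F(\alpha)\,d\alpha .
\]
By \eqref{eq:tele}, $\PT(\cY_1+\cY_2)=\cG-\overline\Pi\cD_0$.

\paragraph{The normal components.}
Apply Lemma~\ref{lem:run} with $\omega=\eps/(32\cdot10^5A_\eps)$. Then $\|\PTp\cY_1\|\le\|\Xi\|\le1/4$, except with probability $e^{-10L}$. Put $b(\alpha)=4\cdot10^5\omega(1+L|\alpha|)^4/\eps$. By \eqref{eq:moment}, $\int bF\le1/8$. Since $|1-e^{\mathrm{i}\alpha}|\le|\alpha|$, the Cauchy--Schwarz inequality gives
\[
\E\big(\zeta(e^{\mathrm{i}\alpha})-b(\alpha)\big)_+\le(8d/\eps)^{1/2}e^{-9L/2}\le e^{-3L}.
\]
Integrate against $F$ and use Markov's inequality. Except with probability $8e^{-3L}$,
\[
\|\PTp\cY_2\|\le\int\zeta(e^{\mathrm{i}\alpha})F(\alpha)\,d\alpha\le1/4.
\]

\paragraph{The averaged residual.}
Write $\Pi_\tau(z)=\sum_{j\ge0}z^j\Pi^{(j)}$. Since $F$ is a probability density of degree less than $3K$, we have $\overline\Pi=\sum_{j<3K}c_j\Pi^{(j)}$ with $|c_j|\le1$. Let $\varrho^2=\eps/4$ and fix $\cV\in\mathbb{T}$. Parseval's identity on the circle $|z|=\varrho$ and Lemma~\ref{lem:kacz} give
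\[
\sum_j\varrho^{2j}\,\E\|\Pi^{(j)}\cV\|_\fro^2\le e^{-(1-\eps/4)\tau}\|\cV\|_\fro^2\le e^{-(1+\eps/2)L}\|\cV\|_\fro^2 .
\]
Also $\sum_{j<3K}\varrho^{-2j}\le(4/\eps)^{3K}\le e^{\eps L/4}$. By Cauchy--Schwarz, $\E\|\overline\Pi\cV\|_\fro^2\le e^{-L}\|\cV\|_\fro^2$. Independence and \eqref{eq:D0} now yield
\begin{equation}\label{eq:resid}
\E\|\overline\Pi\cD_0\|_\fro^2\le e^{-L}\,\frac{m_1\nu}{\eps L}.
\end{equation}

\paragraph{The exact correction.}
Sum Lemma~\ref{lem:kacz} over an orthonormal basis of $\mathbb{T}$. The expected squared Hilbert--Schmidt norm of $\Pi_\tau(0)$ is at most $de^{-L}$. So its operator norm is at most $1/2$, except with probability $4de^{-L}$. On this event $\PO$ is injective on $\mathbb{T}$, because $\Pi_\tau(0)$ fixes every element of $\mathbb{T}$ that vanishes on $\Omega$. We may then define
\[
\cY_3=\Lambda_\tau(0)\,(\mathrm{Id}-\Pi_\tau(0))^{-1}\,\overline\Pi\cD_0,\qquad\text{so that}\qquad\PT\cY_3=\overline\Pi\cD_0 .
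\]

Each $N_f(\tau)$ has mean at most $4L$, so it exceeds $10L$ with probability at most $e^{4(e-1)L-10L}\le e^{-3L}$. Thus no second clock rings more than $10L$ times, except with probability $e^{-L}$. By the first assertion of Lemma~\ref{lem:kacz}, the squared moduli of the coefficients added in a run with $z=0$ sum to at most $\|\cV_0\|_\fro^2/\nu$. Hence $\|\Lambda_\tau(0)\cV_0\|_\fro^2\le10L\|\cV_0\|_\fro^2/\nu$ for all $\cV_0\in\mathbb{T}$, and
\[
\|\cY_3\|^2\le n_3\|\cY_3\|_\fro^2\le\frac{40Ln_3}{\nu}\|\overline\Pi\cD_0\|_\fro^2 .
\]
By \eqref{eq:resid}, the right side exceeds $1/16$ with probability at most $640de^{-L}/\eps$.

Outside the exceptional events, $\cY=\cY_1+\cY_2+\cY_3$ is supported on $\Omega$ and satisfies $\PT\cY=\cG$ and $\|\PTp\cY\|\le3/4$. The exceptional probabilities sum to at most $700de^{-L}/\eps=700\delta/(\eps C'_\eps)\le\delta$. Proposition~\ref{prop:dual} completes the proof. \qed

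\subsection{Proof of supporting lemmas}
We first record two probabilistic tools. For a process $\Phi_t$ driven by the clocks, let $\drift\Phi_t$ denote its drift, so that $\Phi_t-\int_0^t\drift\Phi_s\,ds$ is a local martingale. Suppose that $\Phi\ge0$ and that $\drift\Phi\le c\Phi$, with $c\ge0$, before a stopping time $\sigma\le2L$. Then $e^{-ct}\Phi_t$ stopped at $\sigma$ is a supermartingale. So, conditionally on the initial state,
\begin{equation}\label{eq:ville}
\Prob\Big(\sup_{t\le\sigma}\Phi_t\ge u\Big)\le e^{2cL}\,\Phi_0/u .
\end{equation}
In particular, let $U_t=\sum_f\int_0^tc_s(f)(dN_f-\nu\,ds)$ have real predictable coefficients with $|c_s(f)|\le b$ and $\nu\sum_fc_s(f)^2\le v$. Taking $\Phi=e^{\theta U}$ with $\theta>0$ gives
\begin{equation}\label{eq:scalar}
\Prob\Big(\sup_{t\le2L}U_t\ge u\Big)\le\exp\big(-\theta u+L\theta^2v\,e^{\theta b}\big).
\end{equation}

Second, let $b_f\in\mathbb{C}^n$ be fixed vectors with $\|b_f\|\le M/L$ and $q\sum_f\|b_f\|^2\le M^2/L$. Then
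\begin{equation}\label{eq:bernstein}
\Prob\Big(\Big\|\sum_f(N'_f-q)b_f\Big\|>15M\Big)\le(n+1)\exp\Big(-\frac{15^2L/2}{1+15/3}\Big)\le(n+1)e^{-18L}.
\end{equation}
This is the rectangular matrix Bernstein inequality \cite[Theorem 1.6]{TroppUF}, applied with each $N'_f$ replaced by a sum of $s$ independent Bernoulli$(q/s)$ variables, in the limit $s\to\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
(a) Let $f=(i',j,l)$. Up to a factor of modulus one, row $i$ of the $k$-th Fourier slice of $\cA_f$ is
\[
[P_k]_{ii'}\,\mathbf{e}_j^\top(\mathrm{Id}-Q_k)+\mathbf{1}_{i=i'}\,\mathbf{e}_j^\top Q_k .
\]
The two terms are orthogonal. So we may take $\nu\Gamma_{ii'}=\frac1{n_3}\sum_k|[P_k]_{ii'}|^2+\nu_2(\cZ)\mathbf{1}_{i=i'}$. The row sums of $\Gamma$ are at most $1$ because $\sum_{i'}|[P_k]_{ii'}|^2=[P_k]_{ii}$. Lateral slices are treated symmetrically.

(b) We have $|[\widehat G_k]_{ij}|\le([P_k]_{ii}+[Q_k]_{jj})/2$. Row $i$ and column $j$ of $\widehat G_k$ have squared norms $[P_k]_{ii}$ and $[Q_k]_{jj}$. Average over $k$.

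(c) Since $\cX=\PT\cX$,
\[
|[\widehat X_k]_{ij}|\le\sqrt h\,\|\widehat X_k\mathbf{e}_j\|+\sqrt h\,\|\mathbf{e}_i^\top\widehat X_k\|+\sqrt{h[P_k]_{ii}}\,\|\cX\|.
\]
Take the root mean square over $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kacz}]
Since $\langle\cA_f,\cV\rangle=\cV(f)$ and $2\re\gamma-|\gamma|^2=1-|z|^2$,
\[
\Big\|\cV-\frac\gamma\nu\cV(f)\cA_f\Big\|_\fro^2\le\|\cV\|_\fro^2-(1-|z|^2)\frac{|\cV(f)|^2}{\nu}.
\]
Every clock has rate $\nu$, so $\drift\|\cV\|_\fro^2\le-(1-|z|^2)\|\cV\|_\fro^2$. This gives the bound on the expectation. For the last claim we may assume $\lambda<\infty$ and realize $\Omega$ as the set of clocks that ring by time $t=\lambda/\nu$. If $\PO$ is not injective on $\mathbb{S}$, then $\Pi_t(0)$ fixes a unit vector, so its squared Hilbert--Schmidt norm is at least $1$. The expectation of that squared norm is at most $e^{-t}\dim\mathbb{S}$.
\end{proof}

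\begin{proof}[Proof of Lemma~\ref{lem:mart}]
By scaling, let $M=1$. Replace $w_t$ by $0$ whenever it violates the relevant bounds. This keeps it predictable and changes nothing on $\mathfrak{A}$, respectively $\mathfrak{A}'$. So we may assume that the bounds always hold.

Fix a frequency $k$, let $A_t$ be the $k$-th Fourier slice of $\cX_t$, and put
\[
H=\begin{bmatrix}0&A_t\\A_t^\top&0\end{bmatrix},\qquad \Phi=\tr e^{\theta H}\ge e^{\theta\|A_t\|},\qquad\theta=sL,
\]
where $s>0$ is chosen below. A ring at $f=(i,j,l)$ adds to $H$ a Hermitian matrix $\Delta$ of norm $|w_t(f)|$, supported on the two coordinates that correspond to row $i$ and column $j$. Let $P$ project onto these coordinates. For $u\in[0,1]$, let $(x_a,\psi_a)$ be an orthonormal system of eigenpairs of $H+u\Delta$. Put $\pi_a=\|P\psi_a\|^2$, so that $\sum_a\pi_a=2$. Define
\begin{gather*}
\varphi(x,x')=\int_0^1e^{\theta(vx+(1-v)x')}\,dv,\qquad \Theta_f(u)=\sum_{a,b}\pi_a\pi_b\,\varphi(x_a,x_b),\\
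g_f(u)=\tr\big(Pe^{\theta(H+u\Delta)}\big)=\sum_a\pi_ae^{\theta x_a}.
\end{gather*}
We have $|\psi_a^\top\Delta\psi_b|\le|w_t(f)|\sqrt{\pi_a\pi_b}$ and $|\psi_a^\top P\psi_b|\le\sqrt{\pi_a\pi_b}$. Duhamel's formula therefore gives
\[
\frac{d^2}{du^2}\tr e^{\theta(H+u\Delta)}\le\theta^2|w_t(f)|^2\,\Theta_f(u),\qquad |g_f'(u)|\le\theta|w_t(f)|\,\Theta_f(u).
\]
Convexity gives $\varphi(x,x')\le(e^{\theta x}+e^{\theta x'})/2$, so $\Theta_f\le2g_f$. Since $\theta|w_t(f)|\le s$, it follows that $g_f(u)\le e^{2s}g_f(0)$. The compensator cancels the linear term in Taylor's formula, and so
\begin{equation}\label{eq:gen}
\drift\Phi\le\frac{\theta^2\nu}{2}\sum_f|w_t(f)|^2\max_{u\in[0,1]}\Theta_f(u).
\end{equation}
Finally, $g_f(0)$ is a sum of two diagonal entries of $e^{\theta H}$. The bound on $\|w_t\|_{\infty,2}$ thus gives
\begin{equation}\label{eq:sums}
\nu\sum_f|w_t(f)|^2g_f(0)\le\frac{\Phi}{L^2},\qquad \nu\sum_f|w_t(f)|^2\le\frac{m_1}{L^2}.
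\end{equation}

(a) Take $s=1$. Then $\drift\Phi\le e^2\Phi$. By \eqref{eq:ville} and a union bound over $k$, the probability in question is at most $(m_1+m_2)n_3\,e^{2e^2L-26L}\le e^{-10L}$.

(b) Let $\beta\in(0,1)$ be chosen below in terms of $\omega$. Set $h_0=(\beta/40)^2e^{-40/\beta}$, and assume $L\ge1/\beta$. We bound the entries of $A_t$, then its rows and columns, and then its norm.

\emph{Entries.} Apply \eqref{eq:scalar} to plus and minus the real and imaginary parts of an entry of $A_t$, with $b=1/L$, $v=h_0/L^2$, $\theta=40L/\beta$ and $u=\beta/2$. Each probability is at most $e^{-19L}$. So all entries, at all frequencies and times, have modulus at most $\beta$, except with probability $e^{-17L}$.

\emph{Rows and columns.} Stop when some entry of $A_t$ exceeds $\beta$ in modulus. The squared norm of a row or column of $A_t$ has drift at most $1/L^2$. Its martingale part has coefficients supported on the corresponding slice, of modulus at most $2\beta|w_t(f)|+|w_t(f)|^2\le3\beta|w_t(f)|$. Apply \eqref{eq:scalar} with $b=3\beta/L$, $v=9\beta^2/L^2$, $\theta=L/(3\beta)$ and $u=60\beta$. The probability is at most $e^{-17L}$. So, except with a further probability $e^{-16L}$, all these squared norms stay at most $2/L+60\beta\le62\beta$.

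\emph{Norm.} Put $y=\omega/3$ and $s=20/y$, and return to $\theta=sL$, so that $\theta y=20L$. Stop when the squared norm of some row or column of $A_t$ exceeds $62\beta$. Before that time,
\[
\sum_a\pi_ax_a^2=\|(H+u\Delta)P\|_\fro^2\le2\big(\sqrt{62\beta}+1/L\big)^2\le160\beta .
\]
For $x\ge x'$ we have
\[
\varphi(x,x')\le
\begin{cases}
e^{2\theta y}&\text{if }x\le2y,\\
e^{\theta x}/(\theta y)&\text{if }x>2y\text{ and }x'\le y,\\
e^{\theta x}(x'/y)^2&\text{if }x'>y.
\end{cases}
\]
Summing over both orders of each pair of eigenvalues,
\[
\Theta_f(u)\le4e^{40L}+\chi\,g_f(u),\qquad\chi=\frac1{5L}+\frac{320\beta}{y^2}.
\]
Choose $\beta$, and then $L_0$, so that $s^2e^{2s}\chi\le2$. By \eqref{eq:gen} and \eqref{eq:sums}, the process $\widetilde\Phi=\Phi+2s^2m_1e^{40L}$ satisfies $\drift\widetilde\Phi\le\widetilde\Phi$. If $\|A_t\|>\omega$, then $\widetilde\Phi\ge e^{60L}$. By \eqref{eq:ville} and a union bound over $k$, this happens by the stopping time with probability at most $(1+2s^2)e^{-17L}$. For large $L_0$, the three exceptional probabilities sum to at most $e^{-10L}$.
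\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
The tensor $\Xi$ is the final value of the martingale in Lemma~\ref{lem:mart} for the first clocks and $w=\cG/q$. By Lemma~\ref{lem:geom}(b) and (c), all three bounds on $w$ hold with $M=3/\eps$. Lemma~\ref{lem:mart}(b) gives the claim on $\Xi$. Part (a) gives $\|\Xi\|\le78/\eps$, except with probability $e^{-10L}$.

Now fix $z$ with $|z|=1$, so that $2\re\gamma=|\gamma|^2\le4$. Put
\[
x=L|\gamma|,\qquad B=15/\eps,\qquad \cD_t=\Pi_t(z)\cD_0,\qquad w_t=\frac\gamma\nu\,\cD_{t-}.
\]
We include the first clocks in the initial $\sigma$-field, so $w_t$ is predictable. Its martingale is
\begin{equation}\label{eq:X}
\cX_t=\Lambda_t(z)\cD_0-\gamma\int_0^t\cD_s\,ds .
\end{equation}
The integral lies in $\mathbb{T}$, so $\zeta(z)\le\|\cX_\tau\|$. By contractivity and \eqref{eq:D0},
\[
\E\|\cX_\tau\|^2\le n_3\,\E\|\cX_\tau\|_\fro^2=\frac{n_3|\gamma|^2}{\nu}\int_0^\tau\E\|\cD_t\|_\fro^2\,dt\le\frac{8d}{\eps}.
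\]
For the tail bound, we verify the hypotheses of Lemma~\ref{lem:mart}(b). As in \cite{Chen,ZA}, we track both the entries and the slice norms of the residual.

\emph{Step 1: entries.} Condition on the second clocks, and fix a time $t$ and a position $f'$. Let $\cB\in\mathbb{T}$ be the image of $\cA_{f'}$ under the adjoint of $\Pi_t(z)$. Since $\Pi_t(z)$ is a contraction, $\|\cB\|_\fro^2\le\nu$, and hence $|\cB(f)|=|\langle\cA_f,\cB\rangle|\le\nu$. Moreover,
\[
\cD_t(f')=-\langle\cB,\Xi\rangle=-\sum_f(N'_f-q)\,\overline{\cB(f)}\,\cG(f)/q .
\]
Since $\|\cG\|_\infty\le\nu$, inequality \eqref{eq:bernstein} applies with $n=1$ and $M=\nu/\eps$. The expected number of values taken by $\Pi_t(z)$ on $[0,\tau]$ is at most $1+m_1m_2n_3\nu\tau\le1+Le^{2L}$. A union bound over these values and over $f'$ shows that, except with probability $e^{-12L}$,
\begin{equation}\label{eq:sup}
\|\cD_t\|_\infty\le B\nu\qquad\text{for all }t\le\tau .
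\end{equation}

\emph{Step 2: slices.} Horizontal slice $i$ of $-\cD_0$ is $\sum_f(N'_f-q)b_f$ with $b_f=\cG(f)[\cA_f]_{i,:,:}/q$. By Lemma~\ref{lem:geom}, $\|b_f\|_\fro\le\nu^{3/2}/q$ and $q\sum_f\|b_f\|_\fro^2\le\nu^2/q$. So \eqref{eq:bernstein} applies with $M=\sqrt\nu/\eps$, and likewise for lateral slices. Hence $\|\cD_0\|_{\infty,2}\le B\sqrt\nu$, except with probability $e^{-16L}$. Condition on first clocks for which this holds.

Let $R_i=\|[\cD_t]_{i,:,:}\|_\fro^2$, and put
\[
S=\big(100B(1+x)\big)^2\nu,\qquad\theta=15L/S,\qquad\Psi=\sum_ie^{\theta R_i},\qquad b=Bx/L .
\]
Stop when $\|\cD_t\|_\infty>B\nu$ or $\max_iR_i>S$. Up to that time, $\|w_t\|_\infty\le b$. Let $\cD^{(i)}$ be the current residual with all horizontal slices but the $i$-th set to zero. A ring at $f$ changes $R_i$ by
\[
\Delta_{f,i}=-2\re\big(w_t(f)\langle\cD^{(i)},\cA_f\rangle\big)+|w_t(f)|^2\|[\cA_f]_{i,:,:}\|_\fro^2 .
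\]
We have $\nu\sum_fw_t(f)\langle\cD^{(i)},\cA_f\rangle=\gamma R_i$. By Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:quad}
\nu\sum_f|w_t(f)|^2\|[\cA_f]_{i,:,:}\|_\fro^2\le|\gamma|^2(\Gamma R)_i\le4S.
\end{equation}
Since $2\re\gamma=|\gamma|^2$, these give
\[
\nu\sum_f\Delta_{f,i}\le|\gamma|^2\big((\Gamma R)_i-R_i\big).
\]
Next, $\sum_f|\langle\cD^{(i)},\cA_f\rangle|^2=\|\PT\cD^{(i)}\|_\fro^2\le S$. Together with \eqref{eq:quad} and $\|\cA_f\|_\fro^2\le\nu$, this gives
\[
|\Delta_{f,i}|\le2b\sqrt{S\nu}+b^2\nu,\qquad\nu\sum_f\Delta_{f,i}^2\le8\nu b^2S+2\nu b^2\cdot4S=16\nu b^2S .
\]
As $b\sqrt{\nu/S}\le1/(100L)$, we obtain $\theta|\Delta_{f,i}|\le1$ and $\theta^2\nu\sum_f\Delta_{f,i}^2\le1/2$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\drift\Psi\le\theta|\gamma|^2\sum_ie^{\theta R_i}\big((\Gamma R)_i-R_i\big)+\frac\Psi2 .
\]
Because $\Gamma$ is symmetric with row sums at most $1$, the sum on the right is at most
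\[
-\frac12\sum_{i,i'}\Gamma_{ii'}\big(e^{\theta R_i}-e^{\theta R_{i'}}\big)(R_i-R_{i'})\le0 .
\]
So $\drift\Psi\le\Psi/2$. Initially $\Psi\le m_1e^{\theta B^2\nu}\le e^{2L}$, while $\max_iR_i>S$ forces $\Psi\ge e^{15L}$. By \eqref{eq:ville}, the probability that \eqref{eq:sup} holds and some $R_i$ exceeds $S$ is at most $e^{-12L}$. Lateral slices are treated in the same way. Outside the exceptional events,
\begin{equation}\label{eq:row}
\|\cD_t\|_{\infty,2}\le100B(1+x)\sqrt\nu\qquad\text{for all }t\le\tau .
\end{equation}

\emph{Step 3: tubes.} By \eqref{eq:sup} and \eqref{eq:row}, the event $\mathfrak{A}$ holds with $M_1=100B(1+x)^2$. By Lemma~\ref{lem:mart}(a), $\sup_t\|\cX_t\|\le26M_1$, except with a further probability $e^{-10L}$. Put $\cH_t=\cD_0-\PT\cX_t$. Then $\|\cH_t\|\le2\|\Xi\|+52M_1\le104M_1$. By \eqref{eq:tele} and \eqref{eq:X}, $\cD_t=\cH_t-\gamma\int_0^t\cD_s\,ds$. Solving this equation gives
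\[
\cD_t=\cH_t-\gamma\int_0^te^{-\gamma(t-s)}\cH_s\,ds .
\]
Since $\re\gamma\ge0$ and $|\gamma|\tau\le2x$, we get $\|\cD_t\|\le208(1+x)M_1$. Lemma~\ref{lem:geom}(c) and \eqref{eq:row} now yield
\[
\sqrt\nu\,\|w_t\|_\tube\le\sqrt h\,M_2/L,\qquad M_2=210(1+x)^2M_1\le4\cdot10^5(1+x)^4/\eps .
\]
So $\mathfrak{A}'$ holds with $M=M_2$. Lemma~\ref{lem:mart}(b) gives $\|\cX_\tau\|\le\omega M_2$, except with a further probability $e^{-10L}$. For large $L$, all exceptional probabilities together are at most $e^{-9L}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $m_1=|I|$, $m_2=|J|$ and $\eta=\eps/4$. Let $C'=C'_{\eps/4}$ be the constant of Theorem~\ref{thm:bern}, and take $C_\eps=\max\{96/\eps^2,\,4eC',\,4\}$. By \eqref{eq:slices}, the conclusions of Theorem~\ref{thm:sub} fail with probability at most $2rn_3(2rn_3/\delta)^{-3}\le\delta/4$. Fix $I$ and $J$ for which they hold. Then $h(\cU)\le2/C_\eps\le1/C'$, and
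\[
\nu_1(\cU)\le v_1:=\frac{\bar\mu r}{(1-\eta)m_1},\qquad\nu_2(\cU)\le v_2:=\frac{\bar\mu r}{(1-\eta)m_2}.
\]
Since $(1-\eta)(1+\eps)\ge1+\eps/2$, condition \eqref{eq:rates} gives
\begin{equation}\label{eq:rates2}
\lambda_{\cR}\ge\Big(1+\frac\eps2\Big)v_1\log\frac{C_\eps n_2n_3r}{\delta},\qquad
\lambda_{\cC}\ge\Big(1+\frac\eps2\Big)v_2\log\frac{C_\eps n_1n_3r}{\delta}.
\end{equation}

\paragraph{The intersection.}
The observed positions of $\cU$ form a Bernoulli sample with $-\log(1-p)=\lambda_{\cR}+\lambda_{\cC}$. Since $v_1m_1=v_2m_2$,
\[
v_1\log(m_1+m_2)\le v_1\log m_2+v_1m_1/m_2\le v_1\log n_2+v_2 .
\]
Adding the symmetric inequality, we obtain
\[
(v_1+v_2)\log(m_1+m_2)\le v_1\log(en_2)+v_2\log(en_1).
\]
Together with \eqref{eq:rates2} and $C_\eps\ge4eC'$, this shows
\[
\lambda_{\cR}+\lambda_{\cC}\ge\Big(1+\frac\eps2\Big)(v_1+v_2)\log\frac{4C'(m_1+m_2)n_3r}{\delta}.
\]
By Theorem~\ref{thm:bern}, Step 1 has the unique solution $\cU$, except with probability $\delta/4$.

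\paragraph{The remaining slices.}
Let $\mathbb{S}=\{\cU*\cX:\cX\in\mathbb{C}^{m_2\times1\times n_3}\}$. This space has dimension at most $rn_3$. By Theorem~\ref{thm:sub}, it contains every lateral slice of $\cR$. Its orthogonal projector acts on the $k$-th Fourier slice by the projector $P_k$ of $\cU$. So each basis tensor has a projection of squared norm at most $\nu_1(\cU)\le v_1$. By Lemma~\ref{lem:kacz}, the observations in a given slice $j\notin J$ determine it within $\mathbb{S}$, except with probability
\begin{equation}\label{eq:oneslice}
rn_3\,e^{-\lambda_{\cR}/v_1}.
\end{equation}
By \eqref{eq:rates2}, these probabilities sum to at most $\delta/4$. The horizontal slices contribute another $\delta/4$.

Outside the four exceptional events, $\widetilde\cU=\cU$, $\widetilde\cR=\cR$ and $\widetilde\cC=\cC$. The output is then $\cC*\cU^\dagger*\cR=\cT$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:window}}
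\subsection{Proof of Theorem~\ref{thm:lower}}
We adapt the block construction of Cand\`es and Tao \cite{CT}. Let $b=n_1/(\mu_0r)$. For each frequency $k$, take disjoint sets $S_{k,1},\dots,S_{k,r}\subseteq[n_1]$ of size $b$, using the same sets for conjugate frequencies. Let $W_k$ have columns $b^{-1/2}\mathbf{1}_{S_{k,a}}$, $a\in[r]$. Let $V\in\mathbb{R}^{n_2\times r}$ have orthonormal columns and rows of squared norm $r/n_2$; such a matrix exists by the Schur--Horn theorem. For $\cB$ uniform in $[-1,1]^{r\times n_2\times n_3}$, define $\cT$ by
\[
\widehat T_k=W_k(V^\top+\rho\widehat B_k).
\]
This tensor is real and depends injectively on $\cB$. Since $\mu_0>1$, continuity gives a $\rho>0$ for which every such tensor is $\mu_0$-incoherent, has tubal-rank $r$, and has $\kappa\le2$. So $s$ is at most the average probability of success over this family.

Condition on the blocks, the sampling pattern and the randomness of the estimator. The observations are an affine function of $\cB$. Suppose that they are constant along some nonzero direction, which we call invisible. On each line in that direction, the estimator is correct for at most one $\cB$. By Fubini's theorem, it succeeds with conditional probability zero. Hence $s$ is at most the probability that there is no invisible direction.

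(i) We may assume $p_{\cR}<1$. Use the same fixed blocks $S_a$ for all frequencies. For $j\notin J$, the coordinate $\cB(a,j,l)$ affects only the entries $(i,j,l)$ with $i\in S_a$. Given $I$ and $J$, it is invisible with probability $e^{-\lambda_{\cR}t_a}$, where $t_a=|I\cap S_a|$. These events are independent. By convexity, the probability that none occurs is at most
\[
\exp\Big(-(n_2-|J|)n_3\sum_ae^{-\lambda_{\cR}t_a}\Big)\le\exp\Big(-(n_2-|J|)n_3r\,e^{-\lambda_{\cR}\sum_at_a/r}\Big).
\]
The sum $\sum_at_a$ is hypergeometric with mean $|I|/\mu_0$. By the Chernoff bound, it exceeds $(1+\eta)|I|/\mu_0$ with probability at most $\exp(-\eta^2|I|/(3\mu_0))$. This proves (i).

(ii) Choose the blocks uniformly at random, independently for each conjugacy class of frequencies. There are at least $n_3/2$ classes. Suppose that $S_{k,a}\cap I=\emptyset$, and fix $j\notin J$. Add to the tube $[\cB]_{a,j,:}$ a multiple of $\big(\cos(2\pi(k-1)(l-1)/n_3)\big)_{l}$. This changes $\cT$ only on $S_{k,a}\times\{j\}\times[n_3]$, so the direction is invisible.

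Fix $I$ and reveal the blocks one element at a time. Since $rb\le n_1/2$, each new element lies in $I$ with conditional probability at most $2|I|/n_1\le1/2$. So each block misses $I$ with conditional probability at least
\[
(1-2|I|/n_1)^b\ge e^{-4|I|/(\mu_0r)}\ge(rn_3)^{-1/2}.
\]
There are at least $rn_3/2$ blocks, so all of them meet $I$ with probability at most $\exp(-\frac12\sqrt{rn_3})$. \qed

\subsection{Proof of Corollary~\ref{cor:window}}
The hypothesis on $m$ lets us choose $\eta=o(1/\log N)$ with $\eta^2m/(\mu_0r\log N)\to\infty$. Since $m=o(n)$, Theorem~\ref{thm:lower}(i) with this $\eta$ gives the bound on $s$.

For the algorithm, follow Appendix~\ref{app:main} with this $\eta$ and with $v_1=v_2=\mu_0r/((1-\eta)m)$. The conclusions of Theorem~\ref{thm:sub} hold with probability $1-o(1)$, and then $h(\cU)\to0$. We have $2mn_3r\le2N^{1-a}$ and
\[
\frac{\lambda_{\cR}+\lambda_{\cC}}{v_1+v_2}=\log N+c+o(1).
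\]
So for large $N$, Theorem~\ref{thm:bern} applies to $\cU$ with $\eps=a/4$ and $\delta=N^{-a/4}$. By \eqref{eq:oneslice}, each of the $2(n-m)$ remaining slices is undetermined with probability at most $(1+o(1))e^{-c}/n$. Given $I$ and $J$, these events depend on disjoint sets of positions and are independent. So none of them occurs with probability at least $\exp(-2e^{-c})-o(1)$. \qed

\end{document}
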